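# Principal Stratification with Mixture-Model Precision and an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models estimate principal effects without the exclusion restriction or principal ignorability, but they require the analyst to specify an error distribution. We show that, when one observed group contains a single principal stratum, knowing that distribution can be worth only a constant factor in sample size.

Suppose the strata follow bounded linear regressions on a fixed number of covariates and share one unknown error distribution with finite variance. Suppose also that principal scores can be estimated at the parametric rate, and that the single-stratum group holds a fixed share of the sample. We give one estimator that, for every such error distribution and at every parameter value, matches the accuracy of an oracle who has normal errors and knows the scores, up to a constant factor in sample size. The same holds with any sufficiently smooth density in place of the normal. The result allows effect moderators, uninformative covariates and overlapping strata.

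Under one-way noncompliance with shift effects, nonsingular information and a suitable starting estimate, the cost of not knowing the outcome distributions is exactly a factor of two in asymptotic variance. By contrast, in a two-stratum model with known scores that meet a mild condition, the normal likelihood is inconsistent for every non-normal error law with finite moments, except at a discrete set of gaps between the strata.

## 1 Introduction

When students are randomized to receive tutoring software, some use it and some do not. An evaluator may want a separate effect for each group. Control students never reveal which group they would have joined, so their outcomes form a mixture that has to be taken apart. Principal stratification (Frangakis and Rubin, 2002) formalizes this problem and its relatives, including two-way noncompliance and truncation by death.

The mixture can be separated using the exclusion restriction (Angrist et al., 1996) or principal ignorability (Jo and Stuart, 2009; Ding and Lu, 2017). When neither is credible, two main options remain. One is to fit a mixture of normal regressions (Imbens and Rubin, 1997; Feller et al., 2016). The other is to use covariates that predict stratum membership but have a restricted role in the outcome (Jo, 2002; Ding et al., 2011; Jiang and Ding, 2021).

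Sales, Vanacore and Ottmar (2022) turned the second option into a regression estimator, GEEPERS, and compared it with the first by simulation. GEEPERS was insensitive to the error distribution, but it was noisy when covariates were weak. The normal mixture was more precise. It tolerated lognormal errors and failed badly under uniform errors. Both methods were biased by effect moderators left out of the model. These findings raise a basic question: how much of the mixture model's precision actually comes from knowing the error distribution?

We answer with three results.

1. **The normal likelihood needs normality** (Theorem 1). Consider two strata, known scores that satisfy a mild condition, and a non-normal error law with finite moments. The likelihood estimator is inconsistent at all but a discrete set of gaps between the stratum means.

2. **The estimation problem does not** (Theorem 2, the main result). Suppose the strata follow bounded linear regressions with a common error law of finite variance, scores are estimated at the parametric rate, and a fixed share of subjects is known to come from one stratum. Then a single estimator is as accurate as an oracle with normal errors and a constant fraction of the data. The guarantee is finite-sample, holds for every such error law, and holds at every parameter value.

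3. **Under one-way noncompliance the price is two** (Theorem 3). Suppose treatment shifts outcomes within strata, the information is nonsingular, and a good starting estimate is available. Then discarding every model for errors, baseline outcomes and scores exactly doubles the oracle's asymptotic variance.

Bias in misspecified mixtures was documented by Gray (1994) and Bauer and Curran (2003), and in principal stratification by Griffin et al. (2008). Ho et al. (2022) studied the slow rates that arise when correctly specified normal strata overlap. Existing semiparametric mixture results rely on symmetric errors (Bordes et al., 2006; Hunter et al., 2007) or on non-parallel regressions (Kitamura and Laage, 2018; Ma et al., 2018). Theorem 2 needs neither, and it does not need covariates that predict the strata. We know of no earlier result that matches the known-error benchmark at every parameter value.

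Several of our tools are established. Estimating an error's characteristic function from a separate sample is standard in deconvolution (Diggle and Hall, 1993). Comparing finite mixtures through their first few moments follows Wu and Yang (2020) and Doss et al. (2023). The equations in Section 5 are a form of G-estimation (Robins and Tsiatis, 1991), made efficient by letting the number of moments grow (Newey, 1988). Athey et al. (2023) give related efficiency results without latent strata.

Section 2 sets out the model, and Section 3 examines the normal likelihood. Section 4 presents the estimator and the main result. Section 5 computes the exact cost under one-way noncompliance, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Background

Subjects are independent and identically distributed. Each has covariates $X$, an assigned arm $Z\in\{T,C\}$, potential intermediate values $S_T,S_C$, and potential outcomes $Y_T,Y_C$. We observe $X$, $Z$, $S=S_Z$ and $Y=Y_Z$. The principal stratum $U=(S_C,S_T)$ takes finitely many values. The principal scores are $e_u(x)=\Pr(U=u\mid X=x)$, and the principal effects are $\tau^u=\mathbb E[Y_T-Y_C\mid U=u]$.

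**Assumption 1 (Randomization).** $Z$ is independent of $(X,U,Y_T,Y_C)$.

### 2.1 Pure and Mixed Cells

A *cell* is a value of $(Z,S)$. It is *pure* if only one stratum is compatible with it, and *mixed* otherwise. The usual designs all contain pure cells.

| Design | Pure cells | Mixed cells |
|---|---|---|
| One-way noncompliance, $S_C=0$ | Every treated cell | The control arm |
| Two-way noncompliance, $S_T\ge S_C$ | Treated non-users; control users | Treated users; control non-users |
| Truncation by death, $S_T\ge S_C$ | Control survivors | Treated survivors |

Let $K$ be the largest number of strata in a cell. Given subject $i$'s covariates and cell, the probability $p_{iu}$ of a compatible stratum $u$ is $e_u(X_i)$ divided by the sum of the compatible scores. In the designs above, these probabilities are identified without using outcomes.

### 2.2 Mixture Modeling

**Assumption 2 (Mixture of Regressions).** In each arm $z$ and each stratum $u$ where the outcome is defined,
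$$Y_z=m_{zu}(X)+\epsilon_z .$$
Given $(X,U)$, the error has a law $F$ that does not depend on $z$, $u$ or $X$, with mean zero and variance at most one. Each $m_{zu}$ is an affine function of a known vector $\xi(X)\in\mathbb R^d$. The collection $m=(m_{zu})$ belongs to a known set $\mathcal M$ of such collections, all bounded in absolute value by $B$.

The variance bound only fixes the units. Slopes may vary freely across arms and strata, so any component of $\xi(X)$ may moderate the effect. The set $\mathcal M$ can also impose restrictions, such as equal slopes. Principal effects are
$$\tau^u=\mathbb E[m_{Tu}(X)-m_{Cu}(X)\mid U=u].$$
The conventional analysis adds the assumption that $F$ is normal.

## 3 The Normal Likelihood When Errors Are Not Normal

Take one-way noncompliance with binary $S_T$ and a known score $e(X)=\Pr(S_T=1\mid X)$ that is bounded away from zero and one. Suppose
$$Y_C=\mu^0+\delta S_T+\epsilon,\qquad \mu^1=\mu^0+\delta,$$
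where $\epsilon$ is independent of $(X,S_T)$ and has mean zero, variance one and finite moments of all orders. We call $\delta$ the *gap*. The analyst uses the control-arm likelihood
$$\prod_i\left[\{1-e(X_i)\}\phi_\sigma(Y_i-\mu^0)+e(X_i)\phi_\sigma(Y_i-\mu^1)\right],\tag{1}$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Treated means are estimated directly, so inconsistency for $(\mu^0,\mu^1)$ implies inconsistency for the pair of principal effects.

Let $\Lambda$ be the logistic function, and put $b_j=\mathbb E[\Lambda^{(j)}\{\operatorname{logit}e(X)\}]$. Write $\lambda_3$ and $\lambda_4$ for the skewness and excess kurtosis of $\epsilon$.

**Theorem 1.**

(a) *Suppose $\epsilon$ is not normal, and let $k\ge3$ be the order of its first non-normal moment. Assume $(b_{k-1},b_k)\ne(0,0)$. Then, except for finitely many gaps in any bounded interval, no sequence of solutions of the likelihood equations for (1) is consistent for $(\mu^0,\mu^1)$. This holds whether $\sigma$ is estimated or fixed at one.*

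(b) *Suppose $\delta=0$, the score $e$ is constant, and $\sigma$ is estimated. No sequence of maximizers of (1) is consistent if $\lambda_3(1-2e)\ne0$. The same is true if $\lambda_3(1-2e)=0$ and $\lambda_4\{1-6e(1-e)\}>0$.*

The condition in (a) holds for every constant score. In a logistic score model with bounded covariates, it holds for all but isolated values of the intercept.

Part (b) suggests why uniform and lognormal errors behaved so differently for Sales et al. (2022), whose design had balanced strata and a small gap. At $e=1/2$, skewness drops out of the criterion and negative excess kurtosis triggers it. Uniform errors therefore produce a spurious gap, while lognormal errors do not trigger the criterion. At any other constant score, lognormal errors do trigger it. Their design also included regression terms, so this is a guide to their results and not a derivation of them.

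## 4 Estimation with an Unknown Error Distribution

Let $n$ be the number of subjects with observed outcomes.

**Assumption 3 (A Pure Cell).** Some pure cell contains $n_0\ge\kappa n$ of these subjects, where $\kappa>0$.

Throughout this section we condition on all covariates and cells. The outcomes are then independent. Writing $m_{iu}=m_{Z_iu}(X_i)$, the outcome $Y_i$ is an error from $F$ plus an independent draw from a distribution with mass $p_{iu}$ at $m_{iu}$.

### 4.1 Building Intuition: What a Smooth Likelihood Can See

Set $L=2K-1$ and $\iota=\sqrt{-1}$. Call a positive density $g$ *smooth* if it has $L$ continuous derivatives and
$$A(g)=\int\frac{\max_{0\le j\le L}\sup_{|a|\le B}|g^{(j)}(y-a)|^2}{\inf_{|a|\le B}g(y-a)}\,dy<\infty .$$
Normal, logistic and Student densities are smooth.

**Lemma 1.** *Let $\mu$ and $\nu$ be distributions on $[-B,B]$ with at most $K$ atoms each. Let $D_k=\int a^k\,d(\mu-\nu)$ and $D=\max_{1\le k\le L}|D_k|$. There is a constant $C$, depending only on $K$ and $B$, such that:*

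(i) *for every smooth $g$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(g*\mu\,\|\,g*\nu)\le CA(g)D^2$;*

(ii) *for $|t|\le1$,*
$$\left|\int \exp(\iota ta)\,d(\mu-\nu)-\sum_{k=1}^L\frac{(\iota t)^k}{k!}D_k\right|\le C|t|^{L+1}D .$$

Part (i) says that a smooth likelihood distinguishes two candidate mixtures no better than $L$ moments do. Part (ii) says that those moments can be read from the characteristic function at low frequencies.

No error law with bounded variance can suppress those frequencies, because its characteristic function stays near one there. The pure cell lets us estimate that characteristic function. So the information available to a smooth likelihood remains available under every $F$.

### 4.2 The Estimator

Fix a small frequency $\omega>0$, and proceed in three steps.

1. **Fit principal scores**, using covariates and cells but not outcomes. This gives probability vectors $(\hat p_{iu})_u$ on the strata compatible with each subject's cell.

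2. **Fit OLS in the pure cell**, regressing $Y$ on an intercept and $\xi(X)$. For $j=1,\dots,L$, let $\hat z_j$ be the average of $\exp(\iota j\omega\hat\epsilon_i)$ over the residuals.

3. **Match regressions of sines and cosines.** Let $H$ be the hat matrix whose regressors are all products of a cell indicator, one $\hat p_{iu}$, and a monomial in $\xi(X_i)$ of degree at most $L$. For a candidate $m'\in\mathcal M$, define vectors $W_j$ and $\hat\Gamma_j(m')$ with entries
$$W_{ij}=\exp(\iota j\omega Y_i),\qquad \hat\Gamma_{ij}(m')=\sum_u\hat p_{iu}\exp(\iota j\omega m'_{iu}).$$
Put
$$T(m')^2=\sum_{j=1}^L\left\|H\{W_j-\hat z_j\hat\Gamma_j(m')\}\right\|^2 ,$$
and choose $\hat m\in\mathcal M$ with $T(\hat m)\le\inf_{\mathcal M}T+1$.

With two strata per cell, three frequencies suffice. The rank $J$ of $H$ is at most $\binom{d+L}{L}$ times the number of arm–stratum pairs, so it does not grow with $n$.

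The error in the first step enters through
$$\eta^2=\sum_i\Big(\sum_u|\hat p_{iu}-p_{iu}|\Big)^2 .$$
Consider a correctly specified multinomial logistic model with bounded covariates and root-$n$ consistent coefficients. Its weights are Lipschitz in those coefficients, so $\eta=O_p(1)$.

### 4.3 Comparison with an Oracle

Imagine an oracle whose errors have a smooth density $g$, and who knows both $g$ and the true scores. Its ability to distinguish $m'$ from $m$ is governed by the total divergence
$$\mathrm{KL}_g(m',m)=\sum_{i=1}^n\mathrm{KL}\Big(\sum_up_{iu}\,g(\cdot-m'_{iu})\,\Big\|\,\sum_up_{iu}\,g(\cdot-m_{iu})\Big).$$
For $\gamma\in(0,1)$, put
$$R_\gamma=\sqrt{2L\{J+2(d+2)/\kappa\}/\gamma}.$$

**Theorem 2.** *There are constants $\omega>0$ and $C_0$, depending only on $K$ and $B$, with the following property. Under Assumptions 1–3, for every $n$, every $F$ and every true $m\in\mathcal M$, both statements below hold on an event of probability at least $1-\gamma$.*

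(a) $T(m)\le R_\gamma+\sqrt L\,\eta$.

(b) *For all $m'\in\mathcal M$ and all smooth $g$,*
$$\mathrm{KL}_g(m',m)\le C_0A(g)\{T(m')+R_\gamma+\eta\}^2 .$$

*In particular, on that event,*
$$\mathrm{KL}_g(\hat m,m)\le r:=C_1A(g)(1+\eta^2)/\gamma,\tag{2}$$
*where $C_1$ depends only on $K$, $B$, $d$, $\kappa$ and the number of strata.*

The left side of (2) sums over all $n$ subjects, while the right side does not grow with $n$ when $\eta$ is bounded. The estimator does not depend on $g$. Taking $g$ to be normal compares it with the ideal normal mixture analysis, whatever the actual errors are. If $F$ has a smooth density, taking $g$ to be that density compares it with an analyst who knows the truth.

The theorem also gives confidence sets. If $\bar\eta$ is an upper bound for $\eta$, then
$$\{m'\in\mathcal M:T(m')\le R_\alpha+\sqrt L\,\bar\eta\}$$
covers $m$ with probability at least $1-\alpha$. On the same event, all its members satisfy (2) with $\gamma=\alpha$ and $\bar\eta$ in place of $\eta$. If $\bar\eta$ is itself a confidence bound, its error probability is added to $\alpha$.

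The next result states the comparison in terms of estimation error.

**Corollary 1 (Oracle Accuracy).** *Assume the conditions of Theorem 2. Let $\tau$ be any real function of $m$, such as a principal effect evaluated at a given covariate distribution. Define*
$$\Omega=\sup\{|\tau(m')-\tau(m)|:m'\in\mathcal M,\ \mathrm{KL}_g(m',m)\le r\}.$$
*Then $|\tau(\hat m)-\tau(m)|\le\Omega$ with probability at least $1-\gamma$.*

*Now let the oracle observe each outcome independently with probability $\min\{1,1/(2r)\}$. Take any oracle interval for $\tau$ with coverage $1-\alpha$ throughout $\mathcal M$. For every $t<\Omega$, this interval is longer than $t$ with probability at least $1/2-2\alpha$ at the true $m$.*

Thus, up to a constant factor in sample size, the estimator is as accurate as the oracle at the parameter value that actually holds. The comparison needs no identification or separation condition. Where the oracle can learn little, $\Omega$ is large for both. The following special case gives explicit rates.

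**Corollary 2 (Rates).** *Assume the conditions of Theorem 2 with $\eta=O_p(1)$. Suppose a two-stratum cell contains a set $\mathcal G$ of at least $\kappa n$ subjects whose weights satisfy*
$$\kappa\le p_{i1}\le1-\kappa,\qquad |p_{i1}-1/2|\ge\kappa .$$
*Let $\delta=\min_{i\in\mathcal G}|m_{i1}-m_{i0}|$. Then the root mean squared error over $\mathcal G$ of each fitted regression function in that cell is*
$$O_p\big(\min\{n^{-1/6},\ \delta^{-2}n^{-1/2}\}\big),$$
*uniformly in $F$ and $m$.*

The regression coefficients converge at the same rate if the second-moment matrix of $(1,\xi(X_i))$ over $\mathcal G$ is bounded below. The corollary allows constant scores and unrestricted linear moderation, a setting in which GEEPERS does not identify the effects.

The worst-case exponent $1/6$ cannot be improved, even with known normal errors. With constant weights, gaps $t$ and $-t$ can have the same first two moments, and Lemma 1 then gives a total divergence of $O(nt^6)$.

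### 4.4 The Role of the Shared Error Law

Under two-way noncompliance, each arm has its own pure cell. If both satisfy Assumption 3, the procedure can be run within each arm, and the two arms may have entirely different error laws. Under one-way noncompliance, the control arm has to borrow its error law from the treatment arm.

Some such link is necessary. Suppose a mixed cell has constant weights and its own unrestricted error law. Any gap can then be absorbed into that law, so the data cannot rule out a gap of zero.

Even sharing the law only up to an unknown scale is not enough. The uniform distribution on $[-1,1]$ is an equal mixture of the uniform distributions on $[-1,0]$ and $[0,1]$. With balanced strata and a free scale, gaps of zero and one therefore give identical data. A normal oracle would distinguish them.

## 5 The Exact Cost under One-Way Noncompliance

The constant in Theorem 2 is not sharp. Under one-way noncompliance we can find the exact asymptotic cost at regular parameter values, and we can do so in a much larger model.

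**Assumption 4 (Shift Effects).** $S_C=0$. For a known bounded vector $w(x,s)$ and an unknown $\theta$, the variables $Y_T-\theta'w(X,S_T)$ and $Y_C$ have the same conditional distribution given $(X,S_T)$.

If $w$ lists the stratum indicators, $\theta$ is the vector of principal effects. Further entries can represent moderators. There is no model for the scores or for baseline outcomes, and the error law may vary with both covariates and stratum.

Let $X$ be Euclidean, and let $h(y\mid x,s)$ be the conditional density of $Y_C$. Assume it is absolutely continuous in $y$, with derivative $\dot h$ satisfying $\mathbb E[(\dot h/h)^2]<\infty$. Define
$$\psi(y,x)=\mathbb E\big[w(X,S_T)\,\dot h/h\mid Y_C=y,X=x\big],\qquad \mathcal I=\mathbb E[\psi\psi'].$$

For any vector $f$ of bounded functions, the statistic
$$M(\theta)=\frac1n\sum_{Z_i=T}f\{Y_i-\theta'w(X_i,S_i),X_i\}-\frac1n\sum_{Z_i=C}f(Y_i,X_i)\tag{3}$$
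has mean zero at the true $\theta$, where $n$ now denotes the size of each arm. The mixture likelihood centers its score using an assumed error law. Equation (3) centers $f$ using the treatment arm.

**Theorem 3.** *Suppose Assumptions 1 and 4 and the density condition above hold, each arm has $n$ subjects, and $\mathcal I$ is nonsingular.*

(a) *For an oracle who knows the entire law of $(X,S_T,Y_T)$, the asymptotic variance bound for $\theta$ is $\mathcal I^{-1}$.*

(b) *Given any starting estimate $\tilde\theta=\theta+O_p(n^{-1/3})$, the one-step estimator in Appendix A.5 satisfies*
$$\sqrt n(\hat\theta-\theta)\Rightarrow N(0,2\mathcal I^{-1}).$$
*It uses no model for $h$ or for the scores.*

(c) *No estimator that is regular in the model of Assumption 4 has asymptotic variance below $2\mathcal I^{-1}$.*

Consider any correctly specified mixture model that satisfies Assumption 4 and lets $\theta$ vary while the treatment-arm law stays fixed. It knows no more than the oracle. All its remaining assumptions together can therefore reduce the variance by at most one half.

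GEEPERS provides a starting estimate when its own assumptions hold. Corollary 2 provides one for separated, unbalanced strata.

The gain over GEEPERS can be unbounded. Take two strata with $w$ their indicators, and covariates unrelated to both strata and outcomes. GEEPERS then identifies neither principal effect. Yet $\mathcal I$ is nonsingular whenever the two strata have different outcome densities, because the derivatives of two distinct densities cannot be proportional.

## 6 Discussion

Within the models studied here, mixture estimators are precise because they assume that different groups share an error law. Knowing which law they share adds only a constant factor, provided it is smooth. Assuming the wrong law, on the other hand, typically makes the normal likelihood inconsistent. For applied work, this moves attention from whether residuals look normal to whether the pure and mixed cells plausibly have the same residual distribution.

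That assumption is substantive. Under one-way noncompliance it fails if treatment changes the residual spread, and Section 4.4 shows that it cannot simply be dropped. GEEPERS needs only conditions on means, so it remains the safer choice when its covariate assumptions are more credible.

There are other limits. The constant in Theorem 2 may be large, it grows with the number of regressors, and the confidence sets are conservative. The criterion $T$ is not convex, and we report no simulations. An oracle who knows a non-smooth error density, such as the uniform, may outperform every smooth benchmark, and we do not claim to match it. Finally, the factor of two is proved only at regular parameter values. The exact cost when strata nearly coincide remains open, as does the case with no pure cell and unidentified scores.

## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *JASA*, 91.

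Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *JRSS B*, 85.

Bauer, D. J. and Curran, P. J. (2003). Distributional assumptions of growth mixture models. *Psychological Methods*, 8.

Bordes, L., Mottelet, S., and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Annals of Statistics*, 34.

Diggle, P. J. and Hall, P. (1993). A Fourier approach to nonparametric deconvolution of a density estimate. *JRSS B*, 55.

Ding, P., Geng, Z., Yan, W., and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *JASA*, 106.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *JRSS B*, 79.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51.

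Feller, A., Grindal, T., Miratrix, L., and Page, L. C. (2016). Compared to what? Variation in the impacts of early childhood education by alternative care type. *Annals of Applied Statistics*, 10.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics*, 58.

Gray, G. (1994). Bias in misspecified mixtures. *Biometrics*, 50.

Griffin, B. A., McCaffrey, D. F., and Morral, A. R. (2008). An application of principal stratification to control for institutionalization at follow-up in studies of substance abuse treatment programs. *Annals of Applied Statistics*, 2.

Ho, N., Feller, A., Greif, E., Miratrix, L., and Pillai, N. (2022). Weak separation in mixture models and implications for principal stratification. *AISTATS*.

Hunter, D. R., Wang, S., and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35.

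Imbens, G. W. and Rubin, D. B. (1997). Bayesian inference for causal effects in randomized experiments with noncompliance. *Annals of Statistics*, 25.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statistical Science*, 36.

Jo, B. (2002). Estimation of intervention effects with noncompliance: Alternative model specifications. *Journal of Educational and Behavioral Statistics*, 27.

Jo, B. and Stuart, E. A. (2009). On the use of propensity scores in principal causal effect estimation. *Statistics in Medicine*, 28.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Ma, Y., Wang, S., Xu, L., and Yao, W. (2018). Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics*, 38.

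Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics: Theory and Methods*, 20.

Sales, A. C., Vanacore, K. P., and Ottmar, E. R. (2022). GEEPERs: Principal stratification using principal scores and stacked estimating equations. arXiv:2212.10406.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.

## A Appendix: Proofs and Calculations

### A.1 Proof for Theorem 1

Take $\mu^0=0$, and write $\ell=\operatorname{logit}e(X)$ and $\bar e=\mathbb E[e(X)]$. Let $\hat\pi_i$ be the fitted posterior probability of stratum one, with sample average $q$. The likelihood equations for the means imply
$$\bar Y=q\hat\mu^1+(1-q)\hat\mu^0,\qquad \overline{\hat\pi Y}=q\hat\mu^1 .$$
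When $\sigma$ is estimated, its equation becomes
$$\hat\sigma^2=\overline{Y^2}-q(\hat\mu^1)^2-(1-q)(\hat\mu^0)^2.\tag{4}$$

**Part (a).** Suppose $(\hat\mu^0,\hat\mu^1)\to_p(0,\delta)$ with $\delta\ne0$. Then $q\to_p\bar e$. Since $\mathbb E[Y_C^2]=1+\delta^2\bar e$, equation (4) gives $\hat\sigma\to_p1$. A uniform law of large numbers near $(0,\delta,1)$ now forces both of the following functions to vanish at $\delta$:
$$\Psi_1(\delta)=\mathbb E[\pi_\delta]-\bar e,\qquad \Psi_2(\delta)=\mathbb E[\pi_\delta(\epsilon+\delta S_T)]-\delta\bar e,$$
where
$$\pi_\delta=\Lambda\{\ell+\delta\epsilon+\delta^2(S_T-\tfrac12)\}.$$

Under normal errors, $\pi_\delta$ is the true posterior probability, so $\Psi_1$ and $\Psi_2$ vanish identically. In general, the Taylor coefficient of $\delta^j$ in $\pi_\delta$ is a polynomial in $\epsilon$ of degree at most $j$. Its coefficients are bounded functions of $(\ell,S_T)$, and the coefficient of $\epsilon^j$ is $\Lambda^{(j)}(\ell)/j!$. Taylor remainders are integrable, because all derivatives of $\Lambda$ are bounded and all moments of $\epsilon$ are finite.

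Let $c\ne0$ be the difference between $\mathbb E[\epsilon^k]$ and the corresponding normal moment. Subtracting the expansions under normal errors gives
$$\Psi_1(\delta)=\frac{c\,b_k}{k!}\delta^k+O(|\delta|^{k+1}),\qquad \Psi_2(\delta)=\frac{c\,b_{k-1}}{(k-1)!}\delta^{k-1}+O(|\delta|^k).$$
At least one of these functions has no zero in a punctured neighborhood of the origin.

Both functions are real analytic away from the origin. To see this, fix $\delta_0\ne0$ and let $\delta$ range over a small complex disc around it. If $|\epsilon|$ exceeds a sufficiently large constant, the argument of $\Lambda$ has real part at least one in absolute value. Otherwise, for a small enough disc, its imaginary part is at most $\pi/2$ in absolute value. In both regions $|\Lambda|\le2$, so the expectations are holomorphic by dominated convergence.

A nonzero analytic function has isolated zeros. Hence only finitely many common zeros lie in any bounded interval, which proves (a).

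**The condition on the scores.** Write $\Lambda^{(j)}=P_j(\Lambda)$, where $P_1(t)=t(1-t)$ and $P_{j+1}(t)=t(1-t)P_j'(t)$. By induction and Rolle's theorem, $P_j$ has degree $j+1$ and has $j+1$ simple roots in $[0,1]$. Consecutive polynomials therefore share no root in $(0,1)$. This settles the case of constant scores.

In a logistic model with bounded covariates, $b_{k-1}$ is analytic in the intercept. It is positive for very negative intercepts, because $\Lambda^{(j)}(t)\sim\exp(t)$ as $t\to-\infty$. Its zeros are therefore isolated.

**Part (b).** Put $v=e(1-e)$. Let $f_t$ be the normal mixture with weights $1-e$ and $e$, means $-et$ and $(1-e)t$, and common variance $1-vt^2$. Its first two moments are $0$ and $1$. Its cumulant of order $j\ge3$ is $t^j$ times the corresponding Bernoulli cumulant. The third and fourth Bernoulli cumulants are $v(1-2e)$ and $v(1-6v)$.

Differentiating the Fourier inversion formula in $t$ gives
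$$\log\frac{f_t(y)}{\phi_1(y)}=\frac{v(1-2e)}6t^3(y^3-3y)+\frac{v(1-6v)}{24}t^4(y^4-6y^2+3)+O(|t|^5).$$
For small $t$, the remainder is at most $|t|^5$ times a polynomial in $|y|$. This is because $\log f_t$ is a quadratic in $y$ plus the function $\log(1+\exp(\cdot))$, whose derivatives are bounded, evaluated at an affine function of $y$. Taking expectations,
$$\mathbb E\log\frac{f_t(\epsilon)}{\phi_1(\epsilon)}=\frac{v(1-2e)\lambda_3}6t^3+\frac{v(1-6v)\lambda_4}{24}t^4+O(|t|^5).$$
Under either stated condition, this is positive for some fixed $t\ne0$.

If the maximizers were consistent, (4) would give $\hat\sigma\to_p1$. The maximized average log-likelihood would then tend to $\mathbb E\log\phi_1(\epsilon)$. That is smaller than the limit at $f_t$, a contradiction. ∎

### A.2 Proof for Lemma 1

The signed measure $\mu-\nu$ has total mass zero. It is supported on $L+1$ distinct points $a_0,\dots,a_L$ of $[-B,B]$, after adding points of zero mass if necessary. A function $f$ with $L$ continuous derivatives agrees at these points with its Newton interpolant
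$$\sum_{j=0}^Lf[a_0,\dots,a_j]\prod_{l<j}(a-a_l).$$
The divided difference of order $j$ has modulus at most $\sup|f^{(j)}|/j!$. Expanding the interpolant in powers of $a$ therefore gives
$$\left|\int f\,d(\mu-\nu)\right|\le CD\max_{0\le j\le L}\sup_{|a|\le B}|f^{(j)}(a)|.\tag{5}$$

For (i), apply (5) to $f(a)=g(y-a)$. Square the result, divide by $(g*\nu)(y)\ge\inf_{|a|\le B}g(y-a)$, and integrate over $y$. This bounds the chi-squared divergence, which is at least the Kullback–Leibler divergence.

For (ii), apply (5) to $f(a)=\exp(\iota ta)-\sum_{k=0}^L(\iota ta)^k/k!$. On $[-B,B]$, its derivatives of orders $0$ through $L$ are at most $C|t|^{L+1}$ in modulus. ∎

### A.3 Proof for Theorem 2

Take $\omega\le1/L$, and let $z_j=\int\exp(\iota j\omega y)\,dF(y)$. Since $F$ has variance at most one,
$$|z_j|\ge1-(j\omega)^2/2\ge1/2 .$$
Define $\Gamma_j(m')$ in the same way as $\hat\Gamma_j(m')$, but with the true weights. Then $\mathbb E[W_j]=z_j\Gamma_j(m)$. The noiseless version of the criterion is
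$$T_0(m')^2=\sum_{j=1}^L|z_j|^2\,\|H\{\Gamma_j(m')-\Gamma_j(m)\}\|^2 .$$

**Step 1: $T$ is uniformly close to $T_0$.** For every $m'$,
$$\begin{aligned}W_j-\hat z_j\hat\Gamma_j(m')={}&z_j\{\Gamma_j(m)-\Gamma_j(m')\}+\{W_j-\mathbb EW_j\}\\&+(z_j-\hat z_j)\Gamma_j(m')+\hat z_j\{\Gamma_j(m')-\hat\Gamma_j(m')\}.\end{aligned}$$
The entries of $\Gamma_j(m')$ and the numbers $\hat z_j$ have modulus at most one, and $H$ is a contraction. Hence
$$\sup_{m'}|T(m')-T_0(m')|\le N_1+N_2+\sqrt L\,\eta,$$
where
$$N_1^2=\sum_j\|H(W_j-\mathbb EW_j)\|^2,\qquad N_2^2=n\sum_j|\hat z_j-z_j|^2 .$$

The matrix $H$ is fixed by our conditioning. The entries of $W_j$ are independent with variance at most one, so $\mathbb E[N_1^2]\le LJ$.

In the pure cell, the vector $\epsilon-\hat\epsilon$ is a projection of the errors onto at most $d+1$ dimensions. Its expected squared norm is at most $d+1$. The map $y\mapsto\exp(\iota j\omega y)$ is 1-Lipschitz. Comparing $\hat z_j$ with the same average over the true errors gives
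$$\mathbb E|\hat z_j-z_j|^2\le\frac{2(d+1)}{n_0}+\frac2{n_0}.$$
Thus $\mathbb E[N_2^2]\le2L(d+2)/\kappa$. By Markov's inequality, with probability at least $1-\gamma$,
$$\sup_{m'}|T(m')-T_0(m')|\le R_\gamma+\sqrt L\,\eta.\tag{6}$$
Since $T_0(m)=0$, this proves (a).

**Step 2: $T_0$ controls the moments for all subjects.** This step is deterministic, and its constants depend only on $K$ and $B$. Fix $m'$ and put
$$D_{ik}=\sum_up_{iu}\{(m'_{iu})^k-m_{iu}^k\},\qquad \bar D_i=\max_{1\le k\le L}|D_{ik}|.$$
Write $D_{\cdot k}$ and $\bar D$ for the corresponding vectors in $\mathbb R^n$. Lemma 1(ii) gives, for $j=1,\dots,L$,
$$\Gamma_{ij}(m')-\Gamma_{ij}(m)=\sum_{k=1}^Lj^k\,\frac{(\iota\omega)^k}{k!}D_{ik}+O(\omega^{L+1}\bar D_i).$$
The matrix $(j^k)_{1\le j,k\le L}$ is invertible. So there are constants $c_{kj}$, depending only on $L$, such that
$$D_{ik}=\omega^{-k}\sum_{j=1}^Lc_{kj}\{\Gamma_{ij}(m')-\Gamma_{ij}(m)\}+O(\omega\bar D_i).$$
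Apply $H$ and use $|z_j|\ge1/2$ to obtain
$$\|HD_{\cdot k}\|\le C\omega^{-L}T_0(m')+C\omega\|\bar D\|.\tag{7}$$

Next, let $\hat D_{\cdot k}$ be $D_{\cdot k}$ with $\hat p$ in place of $p$. Within each cell, $(m'_{iu})^k-m_{iu}^k$ is a polynomial in $\xi(X_i)$ of degree at most $L$. Therefore $H\hat D_{\cdot k}=\hat D_{\cdot k}$, and
$$\|D_{\cdot k}-HD_{\cdot k}\|\le\|D_{\cdot k}-\hat D_{\cdot k}\|\le2B^k\eta .$$
Combine this with (7) and sum over $k$. Since $\|\bar D\|\le\sum_k\|D_{\cdot k}\|$,
$$\|\bar D\|\le C'\omega^{-L}T_0(m')+C'\omega\|\bar D\|+C'\eta .$$
The constant $C'$ does not depend on $\omega$. Choose $\omega=\min\{1/L,\,1/(2C')\}$ and absorb the middle term. This yields
$$\|\bar D\|\le C''\{T_0(m')+\eta\}.\tag{8}$$

**Step 3: Conclusion.** Lemma 1(i), summed over subjects, gives $\mathrm{KL}_g(m',m)\le CA(g)\|\bar D\|^2$. Together with (6) and (8), this proves (b). Finally, $T(\hat m)\le T(m)+1$, so (a) and (b) imply (2). ∎

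### A.4 Proofs for Corollaries 1 and 2

**Corollary 1.** The bound on the estimation error follows from (2). For $t<\Omega$, choose $m'$ with $|\tau(m')-\tau(m)|>t$ and $\mathrm{KL}_g(m',m)\le r$.

Independent subsampling multiplies the divergence by the sampling probability, leaving at most $1/2$. By Pinsker's inequality, the two oracle experiments are within $1/2$ in total variation. Under $m$, the oracle interval therefore contains $\tau(m')$ with probability at least $1/2-\alpha$. It contains $\tau(m)$ with probability at least $1-\alpha$. So it contains both with probability at least $1/2-2\alpha$. ∎

**Corollary 2.** By (6) and (8), $\|\bar D\|=O_p(1)$ at $m'=\hat m$, uniformly in $F$ and $m$. Let $\delta_i=m_{i1}-m_{i0}$, and define $\hat\delta_i$ in the same way from $\hat m$.

A two-point distribution with weight $p$ and gap $\delta_i$ has third central moment $p(1-p)(1-2p)\delta_i^3$. This moment is a Lipschitz function of the first three raw moments on bounded sets. Thus $|\hat\delta_i^3-\delta_i^3|\le C\bar D_i$ on $\mathcal G$.

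For real $a$ and $b$,
$$|a^3-b^3|\ge\max\{|a-b|^3/4,\ 3b^2|a-b|/4\}.$$
Consequently,
$$|\hat\delta_i-\delta_i|\le C\min\{\bar D_i^{1/3},\ \bar D_i/\delta^2\}.$$
We also have $\hat m_{i0}-m_{i0}=D_{i1}-p_{i1}(\hat\delta_i-\delta_i)$. Since $\bar D_i$ and $\delta$ are bounded, both fitted means obey a bound of the same form. Average the squares over $\mathcal G$, using Jensen's inequality for the exponent $1/3$. ∎

### A.5 The One-Step Estimator and Proof for Theorem 3

We use three standard facts (van der Vaart, 1998, Chapters 7, 8 and 25).

- A location family with finite Fisher information is differentiable in quadratic mean.
- Discarding a variable preserves this property and replaces the score by its conditional expectation.
- In such a family, a regular estimator has asymptotic variance at least the inverse information.

**Part (a).** Hold the treatment-arm law fixed and replace $\theta$ by $\theta+t$. The control density given $(x,s)$ becomes $h(y+t'w\mid x,s)$. Since $w$ is bounded and the conditional Fisher information is integrable, this family is differentiable in quadratic mean, with score $w\dot h/h$. Discarding $S_T$ gives score $\psi$ and information $\mathcal I$. The treatment arm carries no further information about $t$.

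**The estimator.** Enumerate the functions $\cos(ay+b'x)/(1+a^2)$ and $\sin(ay+b'x)/(1+a^2)$, for rational $a$ and $b$. These functions and their first two $y$-derivatives are bounded by one. By uniqueness of Fourier transforms, their span is dense in $L^2$ of any probability distribution.

Let $f$ in (3) consist of the first $J_n=\lceil\log n\rceil$ of them. Let $\hat G$ be the Jacobian of $M$ at $\tilde\theta$, and let $\hat\Sigma$ be the sample covariance matrix of $f$ in the control arm. Define
$$\hat Q=\hat G'(\hat\Sigma+J_n^{-1}I)^{-1},\qquad \hat\theta=\tilde\theta-(\hat Q\hat G)^{-1}\hat QM(\tilde\theta).$$

**Part (b).** Let $G$, $\Sigma$ and $Q$ be the population versions at the true $\theta$. Integration by parts gives $\mathbb E[\psi]=0$ and
$$G=-\mathbb E[(\partial_yf)\,w']=\mathbb E[f\psi'].$$
Hence $Q$ is the matrix of ridge regression coefficients of $\psi$ on $f-\mathbb Ef$, with penalty $1/J_n$.

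Any fixed finite combination of the basis functions is eventually available in this regression, and its penalty tends to zero. It follows that $Q(f-\mathbb Ef)\to\psi$ in $L^2$, and therefore $QG\to\mathcal I$.

The bounds on $f$ and its derivatives give
$$\|\hat G-G\|=O_p(J_n^{1/2}n^{-1/3}),\qquad \|\hat\Sigma-\Sigma\|=O_p(J_nn^{-1/2}).$$
The regularized inverses have norm at most $J_n$, and $G$ and $\hat G$ have norm $O(J_n^{1/2})$. Thus $\|\hat Q-Q\|=O_p(J_n^4n^{-1/3})$ and $\hat Q\hat G\to_p\mathcal I$.

Taylor's theorem gives
$$M(\tilde\theta)=M(\theta)+\hat G(\tilde\theta-\theta)+O_p(J_n^{1/2}n^{-2/3}).$$
Also, $\|M(\theta)\|=O_p(\sqrt{J_n/n})$. Substituting into the definition of $\hat\theta$,
$$\sqrt n(\hat\theta-\theta)=-\mathcal I^{-1}\sqrt n\,QM(\theta)+o_p(1).$$

At the true $\theta$, the adjusted treated pairs $(Y-\theta'w,X)$ and the control pairs $(Y,X)$ are independent samples from one distribution. By the $L^2$ convergence above, $\sqrt n\,QM(\theta)$ differs by $o_p(1)$ from $\sqrt n$ times the difference between the two sample means of $\psi$. That quantity converges in distribution to $N(0,2\mathcal I)$, which proves (b).

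**Part (c).** Let $b(y,x)$ be a vector of centered finite combinations of the basis functions. Put $V=Y_T-\theta'w$. For small $t$, multiply the joint density of $(X,S_T,V)$ by $1-t'b(V,X)/2$. Give $Y_C$ the conditional distribution of $V-t'w$. The resulting family satisfies Assumption 4 with parameter $\theta+t$.

The multiplying factor is smooth and bounded, with bounded derivatives, so the family is differentiable in quadratic mean. Its score is $-b/2$ in the treatment arm and $\psi-b/2$ in the control arm. The information in one treated–control pair is
$$\tfrac14\mathbb E[bb']+\mathbb E[(\psi-b/2)(\psi-b/2)'].$$
As $b\to\psi$ in $L^2$, this tends to $\mathcal I/2$. Every regular estimator therefore has asymptotic variance at least $2\mathcal I^{-1}$. ∎
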